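# Characterizing the Truncated Bounds on the Optimal Multi-class Robust 0–1 Loss: When Is a Plateau Final?

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal 0–1 loss $L^*$ against a test-time attacker is a benchmark for robust classifiers, but with many classes it is too expensive to compute. In practice one computes lower bounds $L^*(2)\le L^*(3)\le\cdots$ from conflicts among at most $2,3,\dots$ examples and stops when they level off. We ask which sequences of bounds can occur, and hence when stopping is justified. We prove an extrapolation inequality which gives $L^*\le L^*(2)+3\,(L^*(3)-L^*(2))$ for every dataset, attacker and number of classes. Thus $L^*(2)=L^*(3)$ certifies the optimal loss. No later plateau does, and for every $m\ge3$ it is coNP-hard to decide whether $L^*(m)$ is exact. Our inequalities describe all attainable values at a given set of levels if and only if the levels satisfy a divisibility condition. In particular, we find the exact range of $L^*$ given $L^*(2)$, $L^*(3)$ and $L^*(4)$.

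## 1 Introduction

Progress on adversarial robustness can be measured against the smallest loss that any classifier achieves on the data. Dai et al. [2] express this loss, for $K$ classes, as a linear program on a *conflict hypergraph*. Its hyperedges are the groups of differently labeled examples that the attacker can move to a common point. There are too many hyperedges to list, so they keep those of size at most $m$ and obtain a lower bound $L^*(m)$. On image benchmarks at moderate budgets, they find that $L^*(2)$, $L^*(3)$ and $L^*(4)$ nearly coincide. They read this as evidence that larger hyperedges matter little.

In general, two consecutive relaxations in a hierarchy can agree while both are far from the optimum. We therefore ask: *which sequences $L^*(2),\dots,L^*(K)$ can occur, and can the sequence rise again after a plateau?*

Our **first contribution** is *an inequality that turns two lower bounds into an upper bound*. We show that
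$$\frac{L^*(m)-L^*(2)}{1-2/m}$$
is nonincreasing in $m\ge3$. Consequently, all hyperedges of size four or more together add at most twice what the hyperedges of size three add. The proof builds a classifier that meets the upper bound.

Our **second contribution** is *an exact criterion for when there are no further constraints*. Our inequalities describe the attainable values at levels $2<m_1<\dots<m_s$ if and only if $m_i-2$ divides $m_{i+1}-2$ for all $i\le s-2$. So the upper bound is the best possible one for every value of the three bounds computed in [2]. The examples exist for every $\ell_r$ attacker, with balanced classes.

Our **final contribution** is *a separation between the first level and all later ones*. Once $L^*(3)>L^*(2)$, every pattern of later plateaus and increases occurs. For $\ell_2$ attackers, exactness of $L^*(2)$ can be decided in polynomial time, while exactness of any later level is coNP-hard to decide.

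We give the extrapolation inequality in §2 and its converses in §3. We apply them to published computations in §4 and discuss earlier work and limitations in §5. Proofs are in Supplementary §A.

| Question | Answer | Location |
|---|---|---|
| Does $L^*(2)=L^*(3)$ determine $L^*$? | Yes | §2.3 |
| Does a later plateau determine $L^*$? | Not in general | §3.2 |
| What is the range of $L^*$ given $L^*(2),L^*(3),L^*(m)$? | Exactly the interval (3) | §3.3 |
| How hard is deciding $L^*(m)=L^*$? | In P for $m=2$, coNP-hard for $m\ge3$ | §3.4 |

*Table 1: Questions answered in this paper.*

## 2 Extrapolating to the Optimal 0-1 Loss

### 2.1 Problem Formulation

**Notation.** Let $P$ be a distribution on $\mathcal X\times[K]$ with finite support $\mathcal V$ and mass vector $p$. For $q\in\mathbb R^{\mathcal V}$ and $e\subseteq\mathcal V$, write $q(e)=\sum_{v\in e}q_v$. Functions of one variable act on vectors coordinatewise. We put
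$$\operatorname{clip}(x)=\min(1,\max(0,x)),\qquad t_m=1-\frac2m .$$

**The adversarial classification game.** The attacker may replace $x$ by any point of a set $N(x)\ni x$. For an $\ell_r$ attacker, $N(x)$ is the closed $\ell_r$ ball of radius $\epsilon$ in $\mathbb R^d$. A soft classifier $h$ maps each input to a probability vector on $[K]$. The optimal loss is
$$L^*=\inf_h\ \mathbb E_{(x,y)\sim P}\ \sup_{\tilde x\in N(x)}\big(1-h(\tilde x)_y\big).$$

**Truncated hypergraphs.** A set of examples is a hyperedge of the conflict hypergraph $(\mathcal V,\mathcal E)$ if their labels are distinct and their neighborhoods share a point. The bound at *level* $m\ge1$ is
$$L^*(m)=\min_{q\in\mathcal P_m}\,(1-p^Tq),\qquad \mathcal P_m=\{q\ge0:\ q(e)\le1\text{ for all }e\in\mathcal E\text{ with }|e|\le m\}.\tag{1}$$

We use one result of [2]. A vector $q\ge0$ lies in $\mathcal P_K$ if and only if some soft classifier is correct on each example $v$ with probability at least $q_v$ under every allowed perturbation. That classifier is constructed explicitly from $q$. Hence
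$$0=L^*(1)\le L^*(2)\le\dots\le L^*(K)=L^*.$$

**Definition 1.** An *instance* is a finite downward-closed hypergraph containing all singletons, together with a strictly positive probability vector on its vertices. Its *rank* is the largest size of a hyperedge. Its values $L^*(m)$ are given by (1).

### 2.2 Decomposing truncated solutions

A solution at level $m$ may violate the constraints of larger hyperedges. We repair it by stretching its entries away from $\frac12$. The remainder turns out to be feasible at level 2, so the cost of the repair is controlled by $L^*(2)$.

**Lemma 1 (Decomposition).** *Let $3\le m<k$ and $\lambda=t_m/t_k$. Define*
$$g(x)=\operatorname{clip}\Big(\frac12+\frac{x-1/2}{\lambda}\Big),\qquad f(x)=\frac{x-\lambda g(x)}{1-\lambda}.$$
*If $q\in\mathcal P_m$, then $g(q)\in\mathcal P_k$ and $f(q)\in\mathcal P_2$. In particular,*
$$\mathcal P_m\subseteq\lambda\mathcal P_k+(1-\lambda)\mathcal P_2 .$$

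The lemma has a reading in the side-information game of [2], where $\mathcal P_m$ describes classifiers that receive a list of $m$ candidate labels. Always receiving a list of length $m$ is worth no more than receiving a list of length $k$ with probability $\lambda$ and a list of length 2 otherwise.

### 2.3 Upper bounds on optimal loss via extrapolation

For $m\ge3$, let $\sigma(m)=(L^*(m)-L^*(2))/t_m$.

**Theorem 1 (Extrapolation inequality).** *Every instance satisfies*
$$\tfrac12\ \ge\ L^*(2)\ \ge\ \sigma(3)\ \ge\ \sigma(4)\ \ge\ \sigma(5)\ \ge\cdots\tag{2}$$

**Corollary 1 (Stopping rule).** *For every $K$-class problem and $3\le m<K$,*
$$L^*(m)\ \le\ L^*\ \le\ L^*(2)+\frac{t_K}{t_m}\big(L^*(m)-L^*(2)\big).\tag{3}$$
*If $q$ is optimal at level $m$ and $g$ is taken with $k=K$, then the classifier built from $g(q)$ has loss at most the right side. In particular,*
$$L^*-L^*(2)\le\Big(3-\frac6K\Big)\big(L^*(3)-L^*(2)\big),$$
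*and $L^*=L^*(2)$ if and only if $L^*(3)=L^*(2)$.*

## 3 Characterizing the Attainable Bounds

We now study how much freedom Theorem 1 leaves.

### 3.1 From hypergraphs to datasets

The first lemma lets us build examples without regard to geometry.

**Lemma 2 (Realization).** *Let $K\ge2$ and $1\le r\le\infty$. For every instance of rank at most $K$, there is a finitely supported problem in some $\mathbb R^d$, with $K$ equally likely classes and an $\ell_r$ attacker, that has the same value $L^*(m)$ for every $m$.*

All existence statements in §3.2 and §3.3 therefore hold for such problems.

### 3.2 Plateaus via chains of small hyperedges

A chain of $n$ hyperedges of size $j$, linked by edges, can imitate one hyperedge of size $n(j-2)+2$. The level-$j$ program then already contains the effect of the larger hyperedge, and the sequence stalls.

**Lemma 3 (Inserting a plateau).** *Let $3\le j<m$, and suppose that $j-2$ divides $m-2$. For every instance with $L^*(m)=1-1/m$, there is an instance of the same rank whose values $L'(k)$ are*
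$$L'(k)=1-\frac1{\min(k,j)}\quad(k\le m),\qquad L'(k)-\frac12=\frac{t_j}{t_m}\Big(L^*(k)-\frac12\Big)\quad(k\ge m).$$

**A five-class example.** Take one hyperedge on five vertices, each of mass $4/30$. For each of its five subsets $\{v_1,v_2,v_3,v_4\}$, add two vertices $a,b$ of mass $1/30$ and the hyperedges
$$\{v_1,v_2,a\},\qquad\{a,b\},\qquad\{b,v_3,v_4\}.$$
This is the construction of Lemma 3 with $j=3$ and $m=4$. It gives
$$\big(L^*(2),L^*(3),L^*(4),L^*(5)\big)=\big(\tfrac12,\tfrac23,\tfrac23,\tfrac7{10}\big).$$
The constraints of size four change nothing, yet the constraint of size five raises the loss as much as (3) allows.

No other construction can avoid the divisibility assumption, even approximately.

**Lemma 4 (Divisibility is necessary).** *Let $3\le j<m<k$. Suppose that along some sequence of instances, $L^*(j)$ and $L^*(m)$ both tend to $1-1/j$, and $\sigma(m)-\sigma(k)\to0$. Then $j-2$ divides $m-2$.*

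### 3.3 The set of attainable bounds

**Definition 2.** Fix levels $3\le m_1<\dots<m_s\le K$. Let $\mathcal A$ be the set of vectors $(L^*(2),L^*(m_1),\dots,L^*(m_s))$ of finitely supported $K$-class problems. Let $\mathcal R$ be the polytope of vectors $(l_0,\dots,l_s)$ with
$$l_0\le l_1\le\dots\le l_s,\qquad \frac12\ge l_0\ge\frac{l_1-l_0}{t_{m_1}}\ge\dots\ge\frac{l_s-l_0}{t_{m_s}}.$$

Theorem 1 shows that $\mathcal A\subseteq\mathcal R$.

**Theorem 2 (Attainable bounds).** *We have $\mathcal A=\mathcal R$ if and only if*
$$m_i-2\ \text{ divides }\ m_{i+1}-2\qquad\text{for all }1\le i\le s-2.$$
*If this condition fails, some linear inequality holds on $\mathcal A$ but not on $\mathcal R$.*

The last level $m_s$ is unrestricted. For instance, the theorem determines all possible values at levels $2,3,4,6,10,100$ for a 100-class problem. It also determines all possible full sequences for $K\le5$. For $K=6$, the sequence $(\frac12,\frac23,\frac34,\frac34,\frac79)$ satisfies (2), but no dataset comes arbitrarily close to it.

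**Corollary 2 (Exact range).** *Let $3\le m<K$, and fix the values $L^*(2)$, $L^*(3)$, $L^*(m)$ of some $K$-class problem. Among $K$-class problems with these values, $L^*$ takes every value in the interval (3). Among those with $L^*(3)=\dots=L^*(m)$, the largest possible value of $L^*-L^*(m)$ is*
$$\frac{K-m}{3K(m-2)}.$$

**Corollary 3 (Plateau patterns).** *A set $J\subseteq\{2,\dots,K-1\}$ equals $\{m\ge2:L^*(m)<L^*(m+1)\}$ for some $K$-class problem if and only if $J=\emptyset$ or $2\in J$.*

### 3.4 Deciding whether a truncation is exact

A stopping rule could inspect the dataset as well as the bounds. Beyond level 2, no efficient rule of this kind decides exactness unless P = NP.

**Theorem 3 (Complexity of stopping).** *Let the input consist of labeled points of $\mathbb Z^d$, rational masses, and a rational squared budget $\epsilon^2$ for an $\ell_2$ attacker. Both $K$ and $d$ are part of the input.*

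1. *Whether $L^*(2)=L^*$ can be decided in polynomial time.*
2. *For each fixed $m\ge3$, deciding whether $L^*(m)=L^*$ is coNP-hard, even on inputs with $L^*(3)=\dots=L^*(m+1)$.*

## 4 Consequences for Empirical Results

We run no new experiments. Instead we state what the computations reported in [2] imply. They come from numerical solvers, so let $\delta$ be an upper bound on $L^*(3)-L^*(2)$ that includes solver error.

**Ten classes.** For CIFAR-10, Dai et al. report that size-three hyperedges do not change the bound at $\epsilon=3$ and do not noticeably change it at $\epsilon=4$. At the latter budget, their computation of $L^*(4)$ did not finish within a day. Corollary 1 gives $L^*\le L^*(2)+2.4\,\delta$ without listing any hyperedge of size four or more.

**One hundred classes.** They report similar agreement between the first levels for CIFAR-100. There, Corollary 1 gives $L^*\le L^*(2)+2.94\,\delta$.

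*Takeaway:* Agreement of the first two bounds certifies the optimal loss to within three times their difference, for any number of classes.

**When the first two bounds differ.** For ten classes, the exact range of $L^*$ given the first three bounds is
$$L^*(4)\le L^*\le L^*(4)+0.6\,\big(L^*(4)-L^*(2)\big).$$
The value $L^*(3)$ does not appear. Even if $L^*(3)=L^*(4)$, the remaining gap can be $0.1$.

*Takeaway:* The possible truncation error is governed by the total increase since level 2. The most recent increase is not a valid error estimate.

## 5 Discussion and Related Work

**Related Work:** Feige, Mansour and Schapire [4] and Dai et al. [2] characterize optimal multi-class robust prediction through hypergraphs. García Trillos, Jacobs and Kim [6] do so through optimal transport. The truncated bounds are from [2], which also gives a Caro–Wei upper bound. That bound applies to hard classifiers, so it cannot be tight when randomization helps. Gnecco Heredia et al. [8] and Zhang et al. [16] study the gap between hard and soft classifiers.

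The closest work to ours is by García Trillos, Jacobs, Kim and Werenski [7]. They bound the truncation error by the mass that an optimal *untruncated* attack puts on large hyperedges. Evaluating their bound requires the full solution, whereas (3) uses only truncated values. Penka [14] avoids truncation by column generation. The consequence $L^*\le(2-2/K)L^*(2)$ of Theorem 1 already follows from Hochbaum's rounding for vertex cover in $K$-colored graphs [11]. We know of no earlier bound on $L^*-L^*(2)$ in terms of $L^*(3)-L^*(2)$, and no earlier study of the attainable sequences.

Several of our tools are classical.

- The special role of $\frac12$ at level 2 goes back to Nemhauser and Trotter [13]. The qualitative part of Corollary 1 is close in spirit to their persistency theorem. Rodríguez-Heck et al. [15] show that persistency likewise fails for stronger relaxations.
- Maps that preserve constraints $q(e)\le1$ are known in bin packing as dual feasible functions [5].
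- The chain in Lemma 3 is a linear analogue of the clause splitting that reduces SAT to 3-SAT [12].
- Lemma 2 adapts the mod-2 homology cover of a graph (see [1]), and Lemma 4 uses Gomory's mixed-integer function [9].
- Optimizing over all clique constraints of a graph is NP-hard [10]. Theorem 3 concerns the level at which *testing exactness* becomes hard.

**Discussion and Limitations:** We do not determine the set of full sequences for $K\ge6$. Theorem 2 shows that further inequalities hold there, and finding all of them remains open. Our datasets are large and high-dimensional, and fewer sequences may be possible in a fixed dimension. The stopping rule also requires the level-3 program, which can be expensive.

Finally, the rule depends on the loss. Take a hyperedge on four vertices of mass $1/12$, and join each of them to its own neighbor of mass $2/12$. Subject only to these four extra edges, the cross-entropy $-\sum_vp_v\log q_v$ has a unique minimizer, with entries $1/3$ and $2/3$. This vector lies in $\mathcal P_3$ but not in $\mathcal P_4$. So for cross-entropy, even the first plateau need not be final.

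## References

[1] G. Arzhantseva, E. Guentner and J. Špakula. Coarse non-amenability and coarse embeddings. *Geom. Funct. Anal.*, 2012.

[2] S. Dai, W. Ding, A. N. Bhagoji, D. Cullina, B. Y. Zhao, H. Zheng and P. Mittal. Characterizing the optimal 0–1 loss for multi-class classification with a test-time attacker. *NeurIPS*, 2023. arXiv:2302.10722.

[3] A. Dvoretzky. Some results on convex bodies and Banach spaces. *Proc. Internat. Sympos. Linear Spaces*, 1961.

[4] U. Feige, Y. Mansour and R. E. Schapire. Robust inference for multiclass classification. *ALT*, 2018.

[5] S. P. Fekete and J. Schepers. New classes of fast lower bounds for bin packing problems. *Math. Program.*, 2001.

[6] N. García Trillos, M. Jacobs and J. Kim. The multimarginal optimal transport formulation of adversarial multiclass classification. *JMLR*, 2023.

[7] N. García Trillos, M. Jacobs, J. Kim and M. Werenski. An optimal transport approach for computing adversarial training lower bounds in multiclass classification. arXiv:2401.09191, 2024.

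[8] L. Gnecco Heredia, M. Sammut, M. S. Pydi, R. Pinot, B. Negrevergne and Y. Chevaleyre. Unveiling the role of randomization in multiclass adversarial classification: insights from graph theory. *AISTATS*, 2025.

[9] R. E. Gomory and E. L. Johnson. Some continuous functions related to corner polyhedra. *Math. Program.*, 1972.

[10] M. Grötschel, L. Lovász and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1981.

[11] D. S. Hochbaum. Efficient bounds for the stable set, vertex cover and set packing problems. *Discrete Appl. Math.*, 1983.

[12] R. M. Karp. Reducibility among combinatorial problems. *Complexity of Computer Computations*, 1972.

[13] G. L. Nemhauser and L. E. Trotter. Vertex packings: structural properties and algorithms. *Math. Program.*, 1975.

[14] M. Penka. Genetic column generation for computing lower bounds for adversarial classification. arXiv:2406.08331, 2024.

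[15] E. Rodríguez-Heck, K. Stickler, M. Walter and S. Weltge. Persistency of linear programming relaxations for the stable set problem. arXiv:1911.01478, 2019.

[16] Y. Zhang, Y. Zhu, Y. Yang and P. He. Countable conflict hypergraphs characterize hidden-seed randomized multiclass robustness. arXiv:2612.11274, 2026.

# Supplementary Material

## A Proofs

Whenever we add a hyperedge, we also add its subsets. We use four elementary facts.

**(F1)** If $q\in\mathcal P_m$ and $e$ is a hyperedge with $|e|\ge m$, then $q(e)\le|e|/m$. This follows by averaging over the $m$-subsets of $e$.

**(F2)** An *exact cover* is a vector $z\ge0$ on nonempty hyperedges with $\sum_{e\ni v}z_e=p_v$ for all $v$. It satisfies $p^Tq=\sum_ez_e\,q(e)$ for every $q$, and in particular $\sum_e|e|z_e=1$. By LP duality, $1-L^*(m)$ is the least value of $\sum_ez_e$ over exact covers by hyperedges of size at most $m$. Exactness costs nothing, because over-coverage of $v$ can be removed by moving weight from $e$ to $e\setminus\{v\}$.

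**(F3)** By (F2), $L^*(m)\le1-1/m$, with equality if and only if some exact cover uses only hyperedges of size $m$. In that case (F1) gives $L^*(i)=1-1/i$ for all $i\le m$. A single hyperedge of size $n$ with uniform masses has $L^*(m)=1-1/\min(m,n)$.

**(F4)** Take the disjoint union of several instances and scale their masses by positive weights summing to one. Its values are the corresponding convex combination of their values.

### Proof of Lemma 1

Put $c=(1-\lambda)/2>0$ and $\phi(x)=(x-c)/\lambda$, so that $g=\operatorname{clip}\circ\phi$. Since $\frac1m-c=\frac{\lambda-t_m}2=\frac\lambda k$, we have $\phi(1/m)=1/k$. Let $q\in\mathcal P_m$ and let $e$ be a hyperedge of size $a$. The constraints of $\mathcal P_m$ and (F1) give
$$\phi(q)(e)\le\begin{cases}\dfrac{1-ac}{1-2c},&2\le a\le m,\\[2mm] \dfrac ak,&m<a\le k.\end{cases}\tag{4}$$
Both bounds are at most 1.

Now take any hyperedge of size at most $k$ and discard the vertices with $g(q_v)=0$. If at most one vertex remains, the constraint holds because $g\le1$. Otherwise $g(q_v)\le\phi(q_v)$ on the remaining hyperedge, and (4) applies. Hence $g(q)\in\mathcal P_k$.

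Direct calculation gives
$$f(x)=\begin{cases}x/(2c),&0\le x\le c,\\ 1/2,&c\le x\le1-c,\\ 1-(1-x)/(2c),&1-c\le x\le1.\end{cases}$$
So $f$ is nondecreasing, takes values in $[0,1]$, and satisfies $f(x)+f(1-x)=1$. Thus $q_u+q_v\le1$ implies $f(q_u)+f(q_v)\le1$, and $f(q)\in\mathcal P_2$. ∎

### Proof of Theorem 1 and Corollary 1

Let $3\le m<k$ and let $q$ be optimal at level $m$. By Lemma 1,
$$L^*(m)=\lambda\big(1-p^Tg(q)\big)+(1-\lambda)\big(1-p^Tf(q)\big)\ge\lambda\big(1-p^Tg(q)\big)+(1-\lambda)L^*(2).$$
Therefore
$$L^*(k)\le1-p^Tg(q)\le L^*(2)+\frac{L^*(m)-L^*(2)}\lambda .$$
This proves $\sigma(k)\le\sigma(m)$. Taking $k=K$ proves Corollary 1.

The bound $L^*(2)\le\frac12$ is part of (F3). It remains to show $\sigma(3)\le L^*(2)$, that is, $L^*(3)\le\frac43L^*(2)$. Let $q$ be optimal at level 2 and put $q'=\max(0,(4q-1)/3)$. Consider a hyperedge of size 1, 2 or 3 on which $q'$ is positive. The sum of $q$ over it is at most $1$, $1$ or $\frac32$, respectively, so the sum of $q'$ is at most $1$, $\frac23$ or $1$. Hence $q'\in\mathcal P_3$. Finally, $1-q'_v\le\frac43(1-q_v)$ for every $v$. ∎

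### Proof of Lemma 2

Call one instance a *lift* of another if there is a map $\pi$ from its vertices onto those of the other with these properties:

1. The mass of each $v$ is divided equally among $\pi^{-1}(v)$.
2. The map $\pi$ sends each hyperedge bijectively onto a hyperedge.
3. Each hyperedge $e$ of the base is the image of a random hyperedge of the lift whose vertex over $v$ is uniform on $\pi^{-1}(v)$, for each $v\in e$.

A lift has the same values as its base. Indeed, by property 2, a feasible $q$ on the base gives a feasible $q\circ\pi$. By property 3, averaging a feasible vector over the fibers gives a feasible vector on the base. Both operations preserve the objective and the level.

*Step 1: labels.* Take the vertex set $\mathcal V\times[K]$ and give $(v,i)$ the label $i$. As hyperedges, take the graphs of all injective maps $e\to[K]$ with $e\in\mathcal E$. A uniformly random injection shows that this is a lift. So we may assume that the classes are equally likely and that labels within each hyperedge are distinct.

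*Step 2: words.* Consider words $a=(a_e)_{e\in\mathcal E}$ whose letter $a_e$ is a subset of $e$. Let $\partial a\subseteq\mathcal V$ be the symmetric difference of all the letters. The map $\partial$ is $\mathbb F_2$-linear, and it is surjective because singletons are hyperedges. Keep the words for which $\partial a$ is a singleton $\{\pi(a)\}$. Give $a$ the label of $\pi(a)$ and divide masses equally within fibers. Declare a set of words to be a hyperedge if its words are pairwise at Hamming distance one.

The words of a hyperedge with at least two elements all differ in one common position $e$. For two of them,
$$\{\pi(a)\}\triangle\{\pi(a')\}=a_e\triangle a'_e$$
is a nonempty subset of $e$. So their images are distinct elements of $e$. This gives property 2 and shows that labels within a hyperedge are distinct.

For property 3, fix $v\in e$ and choose $a$ uniformly in $\pi^{-1}(v)$. For each $u\in e$, form a word by replacing $a_e$ with $a_e\triangle\{v\}\triangle\{u\}$. This operation is a bijection from $\pi^{-1}(v)$ to $\pi^{-1}(u)$, and the resulting words form a hyperedge over $e$.

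*Step 3: geometry.* Encode each letter as a standard basis vector, using separate coordinates for each position. Words at Hamming distance at least two are then at Euclidean distance at least $2$. The words of a hyperedge of size $n\le K$ are at distance $\sqrt{1-1/n}\le\sqrt{1-1/K}$ from their centroid.

Choose $\delta>0$ with $\epsilon:=(1+\delta)\sqrt{1-1/K}<1$. By Dvoretzky's theorem [3], for large enough $d$ there is a linear map $T$ from our Euclidean space into $\mathbb R^d$ with
$$\|x\|_2\le\|Tx\|_r\le(1+\delta)\|x\|_2 .$$
After applying $T$, every hyperedge lies in an $\ell_r$ ball of radius $\epsilon$. Every other set contains two points at distance at least $2>2\epsilon$. So the conflict hypergraph is exactly the lift of Step 2. ∎

### Proof of Lemma 3

Write $m=n(j-2)+2$ with $n\ge2$. A *chain* on an $m$-set $e$ is built as follows. Partition $e$ into blocks $B_1,\dots,B_n$, where the first and last have size $j-1$ and the others have size $j-2$. Add new vertices $a_i,b_i$ and edges $\{a_i,b_i\}$ for $1\le i<n$. Add the hyperedges
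$$C_i=\{b_{i-1}\}\cup B_i\cup\{a_i\}\qquad(1\le i\le n),$$
omitting $b_0$ and $a_n$. The $C_i$ have size $j$, and they partition $e$ together with the new vertices.

Any $q\ge0$ with $q(e)\le1$ extends to the chain by
$$q_{b_i}=q(B_1\cup\dots\cup B_i),\qquad q_{a_i}=1-q_{b_i}.\tag{5}$$
The extension is nonnegative, with $q(C_i)=1$ for $i<n$ and $q(C_n)=q(e)$.

By (F3), the given instance has an exact cover $z$ by hyperedges of size $m$, with $\sum_ez_e=1/m$. Keep all old hyperedges. On each $e$ with $z_e>0$, add a chain whose new vertices each have mass $z_e$. With $W=(n-1)/m$, the total mass is now
$$Z=1+2W=\frac{nj}m=\frac{t_m}{t_j}.$$
Divide all masses by $Z$.

Let $k\ge m$. Before normalization, each edge $\{a_i,b_i\}$ forces a loss of at least $z_e$, and the old vertices contribute a loss of at least $L^*(k)$. By (5), these bounds are attained simultaneously. Hence
$$L'(k)=\frac{L^*(k)+W}Z,\qquad\text{that is,}\qquad L'(k)-\frac12=\frac{t_j}{t_m}\Big(L^*(k)-\frac12\Big).$$
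In particular $L'(m)=1-1/j$.

The sets $C_i$, with weights $z_e/Z$, form an exact cover by hyperedges of size $j$. So $L'(k)=1-1/k$ for $k\le j$, by (F3). Monotonicity gives the values between $j$ and $m$. ∎

### Proof of Lemma 4

Suppose that $j-2$ does not divide $m-2$, and let $\rho\in(0,1)$ be the fractional part of $(m-2)/(j-2)$. We keep the notation $\lambda,c,\phi,f,g$ from the proof of Lemma 1. We will improve on the repair map $g$. All constants depend only on $j,m,k$.

*Step 1: a periodic correction.* Let
$$\gamma(x)=\min_{n\in\mathbb Z}\ \max\Big(\frac{x-n}\rho,\ \frac{n-x}{1-\rho}\Big).$$
This function is Lipschitz and has period 1. It rises linearly from 0 to 1 on $[0,\rho]$ and falls linearly to 0 on $[\rho,1]$. Hence $\gamma(x)+\gamma(\rho-x)=1$. It is subadditive, being the minimum of a subadditive function over integer shifts. Define
$$w(x)=\frac1k+t_k\,\gamma\Big(\frac{mx-1}{j-2}\Big).$$
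Then $0\le w\le1$, $w(1/m)=1/k$ and $w(x)+w(1-x)=1$.

Suppose $|e|=j$ and $q(e)\le1$. Subadditivity gives, for a constant $C$,
$$w(q)(e)\ge\frac jk+t_k\,\gamma\Big(\frac{m\,q(e)-j}{j-2}\Big)\ge1-C\big(1-q(e)\big).\tag{6}$$
The last step uses $\frac{m-j}{j-2}\equiv\rho\pmod 1$, the Lipschitz property, and $j/k+t_k\ge1$.

*Step 2: feasibility.* Put $\psi=(1-\eta)\phi+\eta w$ and $\tilde g=\operatorname{clip}\circ\psi$. We claim that for a small constant $\eta>0$, the map $\tilde g$ sends $\mathcal P_m$ into $\mathcal P_k$ in every instance.

We have $\psi(1/m)=1/k$ and $\psi(x)+\psi(1-x)=1$. The slopes of $\psi$ lie in an interval $[\alpha,\alpha']$ whose endpoints tend to $1/\lambda$ as $\eta\to0$. As in Lemma 1, it suffices to prove $\psi(q)(e)\le1$ for $q\in\mathcal P_m$ and hyperedges with $2\le|e|\le k$.

- If $|e|=2$, this follows from the symmetry of $\psi$ once $\alpha>0$.
- If $3\le|e|<k$, the bounds in (4) are constants less than 1, and $w(q)(e)\le k$. So a small $\eta$ suffices.
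- If $|e|=k$, put $d_v=q_v-1/m$. Let $S_+$ and $S_-$ be the sums over $e$ of the positive and negative parts of $d$. By (F1), $d(e)\le0$, so the smallest entry is at most $-S_-/k$. The other $k-1\ge m$ entries have sum at most 0, again by (F1). Hence $S_+\le(1-1/k)S_-$. It follows that
$$\psi(q)(e)\le1+\alpha'S_+-\alpha S_-\le1$$
once $\alpha'(1-1/k)\le\alpha$.

This proves the claim. Fix such an $\eta\in(0,1)$.

*Step 3: the limiting values.* Consider the given sequence of instances. Theorem 1 gives $L^*(j)\le(1+t_j)L^*(2)$ and $L^*(2)\le\frac12$, so $L^*(2)\to\frac12$. Since $\sigma(m)-\sigma(k)\to0$, we obtain
$$1-L^*(k)\to\beta:=\phi(1/j).$$
Here $\beta<1/j$ because $j>2$.

Let $q$ be optimal at level $m$. Then $p^Tq\to1/j$ and $p^T\phi(q)\to\beta$. From $q=\lambda g(q)+(1-\lambda)f(q)$ and $p^Tg(q)\le\beta+o(1)$, we get
$$p^Tf(q)\ge\tfrac12-o(1).\tag{7}$$

Let $z$ be an optimal exact cover at level $j$. Then $\sum_ez_e\to1/j$ while $\sum_e|e|z_e=1$. So hyperedges of size less than $j$ carry total weight $o(1)$. Also
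$$\sum_ez_e\big(1-q(e)\big)=L^*(m)-L^*(j)=o(1),$$
and each term is nonnegative. Summing (6) against $z$ gives
$$p^Tw(q)\ge1/j-o(1).\tag{8}$$

*Step 4: clipping costs little.* Write $x_+=\max(x,0)$ and let $e$ be a hyperedge of size $j$. Since $f(q)\in\mathcal P_2$, if one of its entries on $e$ is $\frac12+\theta$ with $\theta>0$, then all others are at most $\frac12-\theta$. As $j\ge3$, in all cases
$$\sum_{v\in e}\big(f(q_v)-\tfrac12\big)_+\le\tfrac j2-f(q)(e).$$
Summing against $z$ and using (7) gives $p^T(f(q)-\frac12)_+=o(1)$. On $[0,1]$ we have
$$\psi-\tilde g\le(\psi-1)_+\le(\phi-1)_+=\frac{1-\lambda}\lambda\big(f-\tfrac12\big)_+.$$
Combining this with Step 2 and (8),
$$1-L^*(k)\ge p^T\tilde g(q)\ge p^T\psi(q)-o(1)\ge(1-\eta)\beta+\frac\eta j-o(1).$$
Since $\beta<1/j$, this contradicts $1-L^*(k)\to\beta$. ∎

### Proof of Theorem 2

By Lemma 2, $\mathcal A$ is the set of value vectors of instances of rank at most $K$. It is convex by (F4).

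The points of $\mathcal R$ are exactly those of the form
$$l_0=\xi_0,\qquad l_i-l_0=\xi_0\xi_1\cdots\xi_i\quad(1\le i\le s),$$
where $\xi_0\in[0,\frac12]$, $\xi_1\in[0,t_{m_1}]$ and $\xi_{i+1}\in[1,t_{m_{i+1}}/t_{m_i}]$ for $1\le i<s$. This parametrization is affine in each variable separately. So $\mathcal R$ is the convex hull of the images of the corners of the box. At a corner, call step $i$ *flat* if $\xi_{i+1}=1$ and *steep* otherwise.

*Sufficiency.* We attain every corner. A single vertex handles $\xi_0=0$. A single edge with uniform masses handles $\xi_0=\frac12$, $\xi_1=0$. Every other corner has $l_0=\frac12$ and $l_1=1-1/m_1$.

Fix such a corner. By downward induction on $i$, we build an instance $I_i$ with $L^*(m_i)=1-1/m_i$ whose steps $i,\dots,s-1$ are as prescribed. By (F3), each $I_i$ has $L^*(2)=\frac12$. Let $I_s$ be a single hyperedge of size $m_s$ with uniform masses. For $i<s$ there are three cases.

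- If step $i$ is steep, take $I_i=I_{i+1}$. By (F3), it has $L^*(m_i)=1-1/m_i$, so its step $i$ is steep.
- If step $i$ is flat and $i=s-1$, take a single hyperedge of size $m_{s-1}$ with uniform masses.
- If step $i$ is flat and $i\le s-2$, apply Lemma 3 to $I_{i+1}$ with $j=m_i$ and $m=m_{i+1}$. This makes step $i$ flat. It multiplies $L^*(k)-\frac12$ by the same constant for all $k\ge m_{i+1}$, so later steps are unchanged.

The instance $I_1$ attains the corner and has rank at most $m_s\le K$.

*Necessity.* Suppose divisibility fails at some $i\le s-2$. Take the corner with $\xi_0=\frac12$ and $\xi_1=t_{m_1}$ in which step $i$ is flat and all other steps are steep. It has $l_i=l_{i+1}=1-1/m_i$, and it prescribes $\sigma(m_{i+1})=\sigma(m_{i+2})$. By Lemma 4, it lies outside the closure of the convex set $\mathcal A$. A hyperplane therefore separates it strictly from $\mathcal A$. ∎

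### Proof of Corollary 2

Apply Theorem 2 to the levels $3,m,K$, or to $3,K$ if $m=3$. The divisibility condition holds because $3-2=1$. The constraints of $\mathcal R$ on the last coordinate are exactly (3).

If $L^*(3)=L^*(m)$, the interval has length $(t_K/t_m-1)(L^*(3)-L^*(2))$. The first factor equals $\frac{2(K-m)}{K(m-2)}$. The second has maximum $\frac16$ on this face of $\mathcal R$. ∎

### Proof of Corollary 3

Necessity follows from Theorem 1. For sufficiency, single hyperedges of sizes 2, 3 and 4 give $J=\emptyset$, $\{2\}$ and $\{2,3\}$. For $4\le m<K$, apply Lemma 3 with $j=3$ and level $m$ to a single hyperedge of size $m+1$. This gives $J=\{2,m\}$. By (F4), a disjoint union of instances has the union of their sets $J$. Now apply Lemma 2. ∎

### Proof of Theorem 3

For part 1, the squared radius of the smallest ball containing two or three integer points can be computed exactly in polynomial time. So we can write down and solve the programs at levels 2 and 3. By Theorem 1, it suffices to compare their values.

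For part 2, we reduce from the NP-complete problem of deciding whether a graph $F$ has a clique of size $k+1$ [12]. By adding universal vertices, we may assume $k\ge m+1$.

*Gadgets.* Call the vertices of $F$ *roots*. For each root $r$, build a separate gadget. Take $k$ new vertices, called *leaves*, and add a chain on them with $j=3$, as in the proof of Lemma 3. The set of leaves is not itself made a hyperedge. For each leaf $u$, add a vertex $u'$ and the pairs $\{u,u'\}$ and $\{u',r\}$.

Call these pairs, together with the $k-2$ triples and $k-3$ pairs of the chain, the *listed sets*. Give every vertex its own class and a mass proportional to the number of listed sets containing it. Below we place the vertices so that:

- **(a)** all listed sets are hyperedges, and every hyperedge containing a non-root lies inside a listed set;
- **(b)** a set of $k+1$ roots is a hyperedge if and only if it is a clique of $F$.

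*Correctness.* The objective $p^Tq$ is proportional to the sum of $q(e)$ over the listed sets. For $q\in\mathcal P_3$, each term is at most 1. Suppose every term equals 1. Then $q_u=q_r$ for each leaf $u$ in the gadget of $r$. The chain forces the leaves to sum to $(k-2)-(k-3)=1$. Hence $q_r=1/k$ for every root.

Conversely, define $q^0$ to be $1/k$ on roots and leaves, $1-1/k$ on the vertices $u'$, and as in (5) on the chains. It makes every listed set tight, and it lies in $\mathcal P_k$ by (a). So $L^*(3)=\dots=L^*(k)$.

If $F$ has no clique of size $k+1$, then by (b) no hyperedge contains more than $k$ roots. Thus $q^0\in\mathcal P_K$ and $L^*=L^*(m)$. If $F$ has such a clique, then every optimum at level 3 violates its constraint, so $L^*>L^*(m)$.

*Placing the roots.* Let $D\ge2$ be an integer at least the maximum degree of $F$. Let $\chi_r$ be the indicator vector of the edges at $r$, padded with private coordinates so that it has exactly $D$ ones. Put
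$$x_r=(k+1)\chi_r,\qquad \epsilon^2=k(k+1)(D-1).$$
Adjacent roots are at squared distance $2(k+1)^2(D-1)$, and other pairs are farther apart.

For $k+1$ points, the mean squared distance to any center is at least $(k+1)^{-2}$ times the sum of the squared distances over unordered pairs. For a non-clique this exceeds $\epsilon^2$. The points of a clique form a regular simplex and are at squared distance exactly $\epsilon^2$ from their centroid. This proves (b).

*Placing the gadgets.* Partition each gadget, including its root, into *clusters*: the triples of the chain, and singletons for all other vertices. Assign to each vertex $v$ a 0–1 vector $\omega_v$, in coordinates private to the gadget, with two groups of ones:

- $2\epsilon^2-k+1$ ones shared by exactly the members of its cluster;
- $k$ further ones, namely one shared with its partner in each listed pair containing $v$, and the rest private.

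This is possible because each vertex lies in at most $k$ listed pairs. Place the vertex $v$ of the gadget of $r$ at $x_r+\omega_v-\omega_r$. The roots stay where they were.

Within a triple, squared distances are $2k\le\epsilon^2$, so the triple is a hyperedge. Between different clusters of a gadget, the squared distance is $4\epsilon^2$ for a listed pair and $4\epsilon^2+2$ otherwise. A non-root $v$ in the gadget of $r$ and any vertex in the gadget of $r'\ne r$ are at squared distance at least
$$\|\omega_v-\omega_r\|^2+\|x_r-x_{r'}\|^2>4\epsilon^2.$$
So the only edges at non-roots are those inside listed sets.

Each vertex of a triple has exactly one neighbor outside the triple, and these three neighbors are distinct. The remaining vertices of a gadget induce a star. Hence the listed triples are the only triangles containing a non-root, which proves (a). The construction has polynomial size and integer coordinates. ∎
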